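\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{A direct proof of the breakdown point\\ of robust subset selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Robust subset selection fits a sparse linear model to the $h$ out of $n$ observations that it can fit best. Thompson's theorem states that the resulting objective value has finite-sample breakdown point $(n-h+1)/n$ at every sample. This note proves the theorem by two substitutions: a zero coefficient vector bounds the objective value from above, and outliers with a zero predictor vector bound it from below. The proof uses no lemma and never refers to an optimal solution. It also closes a gap in the original argument, which enlarges a contaminated response without controlling the fitted value. An example shows that enlarging responses need not cause breakdown. A variant of the proof covers models with an intercept.
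\end{abstract}

\section{Introduction}

Consider the regression model $Y=X\beta+\varepsilon$, where $Y\in\mathbb{R}^n$ has entries $y_1,\ldots,y_n$ and $X\in\mathbb{R}^{n\times p}$ has rows $x_1^T,\ldots,x_n^T$. The dimension $p$ may exceed $n$, and some of the observations $(x_i,y_i)$ may be outliers. The first difficulty can be met by limiting $\|\beta\|_0$, the number of nonzero coefficients. The second can be met by leaving the worst-fitting observations out of the loss, as in least trimmed squares \citep{Rousseeuw1984}.

\subsection{Robust subset selection}

The robust subset selection estimator of \citet{Thompson2022} does both. Write $[n]=\{1,\ldots,n\}$ and fix integers $k\geq0$ and $1\leq h\leq n$. The objective value of the estimator is
\begin{equation}
\label{eq:rss}
\Theta(X,Y):=\min\left\{\frac{1}{2}\sum_{i\in I}(y_i-x_i^T\beta)^2\;:\;\|\beta\|_0\leq k,\ I\subseteq[n],\ |I|\geq h\right\}.
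\end{equation}
The main theorem of that paper says that $n-h+1$ replaced observations can drive $\Theta$ to infinity and that fewer cannot.

\subsection{Contributions and organization}

We prove this theorem, with no added assumptions, from a single fact: the residual $y_i-x_i^T\beta$ equals $y_i$ if either $\beta=0$ or $x_i=0$. The first case gives resistance to $n-h$ outliers, and the second gives breakdown at $n-h+1$. The original proof is itself short, so the gain lies mainly in what no longer has to be checked. An outlier with $x_i=0$ has the same residual under every fit, and the question of how the optimal fit reacts to contamination does not arise.

Section \ref{sec:background} reviews earlier proofs. Section \ref{sec:breakdown} states the theorem, followed by two complements that its proof does not use. Section \ref{sec:concluding} concludes, and the appendix contains the proofs.

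\section{Background}
\label{sec:background}

\subsection{Breakdown of objective values}
\label{subsec:objective}

\citet{Bertsimas2014} obtained the breakdown point of the least quantile of squares objective value for data that need not be in general position. \citet{Thompson2022} adapted their argument to \eqref{eq:rss}, and that proof is the closest to ours. It starts from a lemma writing $\Theta$ as an iterated minimum. With $n-h$ outliers, it bounds $\Theta$ by the optimal loss on the clean observations. With $n-h+1$ outliers, it takes an optimal pair $(\beta^\star,I^\star)$ for the contaminated sample $(\tilde{X},\tilde{Y})$, finds a contaminated index $c\in I^\star$, and lets $\tilde{y}_c$ grow in the inequality
\begin{equation}
\label{eq:old}
\Theta(\tilde{X},\tilde{Y})\geq\frac{1}{2}(\tilde{y}_c-\tilde{x}_c^T\beta^\star)^2.
\end{equation}
This last step needs a further argument, because $\beta^\star$ and $c$ depend on $\tilde{Y}$ and the fitted value may follow the response. We keep the two cases and the counting from that proof. We dispense with the lemma and with both optimal fits.

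\subsection{Breakdown of coefficients}

The fraction $(n-h+1)/n$ also occurs as the breakdown point of estimated coefficients, which is a different quantity. \citet{Alfons2013} derived it for least trimmed squares with an $\ell_1$ penalty, and \citet{Insolia2020} gave a corresponding result for a mixed-integer formulation. \citet{Christidis2025} treated the coefficients of robust subset selection, and \citet{Raymaekers2026} those of a cellwise trimmed estimator. The last two results assume general position and a lower bound on $h$.

Bounding a trimmed objective by its value at $\beta=0$ is a familiar step in this literature, and we borrow it from \citet{Alfons2013}. To break down the coefficients, those authors use outliers of high leverage, which pull the fit towards them. For the objective value the opposite choice is the convenient one, since an outlier of zero leverage cannot be fitted at all.

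\section{Breakdown point}
\label{sec:breakdown}

We use the replacement breakdown point of \citet{Donoho1983}, in the same form as \citet{Thompson2022}.

\begin{definition}
\label{def:breakdown}
The finite-sample breakdown point of a real-valued statistic $T$ at a sample $(X,Y)$ of size $n$ is
\begin{equation*}
b(T;X,Y):=\min_{1\leq m\leq n}\left\{\frac{m}{n}:\sup_{(\tilde{X},\tilde{Y})}|T(X,Y)-T(\tilde{X},\tilde{Y})|=\infty\right\},
\end{equation*}
where the supremum runs over all samples obtained by replacing $m$ observations of $(X,Y)$ with arbitrary points of $\mathbb{R}^p\times\mathbb{R}$.
\end{definition}

\begin{theorem}[\citealp{Thompson2022}]
\label{the:breakdown}
For every sample $(X,Y)$ of size $n$, every $k\geq0$, and every $1\leq h\leq n$, the objective value \eqref{eq:rss} satisfies
\begin{equation*}
b(\Theta;X,Y)=\frac{n-h+1}{n}.
\end{equation*}
\end{theorem}

The proof, in Appendix \ref{app:main}, chooses the predictors of the outliers as well as their responses. The next result shows that some such choice is unavoidable. In particular, \eqref{eq:old} cannot yield the theorem through the size of the responses alone.

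\begin{proposition}
\label{prop:response}
Let $n\geq3$, $k=1$, and $h=n-1$. There is a matrix $X$ with centered and standardized columns such that $\Theta(X,\tilde{Y})\leq\frac{1}{2}\|Y\|_2^2$ whenever $Y,\tilde{Y}\in\mathbb{R}^n$ differ in at most $n-h+1=2$ entries.
\end{proposition}

Problem \eqref{eq:rss} has no intercept. If one is added, the fitted value at $x=0$ is no longer fixed, but observations with equal predictors still have equal fitted values. That is enough, whatever the form of the model.

\begin{proposition}
\label{prop:general}
Let $2\leq h\leq n$, let $\mathcal{F}$ be a nonempty set of functions from $\mathbb{R}^p$ to $\mathbb{R}$, and put
\begin{equation*}
\Theta_{\mathcal{F}}(X,Y):=\inf\left\{\frac{1}{2}\sum_{i\in I}(y_i-f(x_i))^2\;:\;f\in\mathcal{F},\ I\subseteq[n],\ |I|\geq h\right\}.
\end{equation*}
Then $b(\Theta_{\mathcal{F}};X,Y)=(n-h+1)/n$ for every sample $(X,Y)$ of size $n$.
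\end{proposition}

Three remarks describe the scope of these results:
\begin{itemize}
\item The condition $h\geq1$ is implicit in the original theorem, since $h=0$ makes $\Theta$ identically zero. Likewise, Proposition \ref{prop:general} needs $h\geq2$, since an intercept fits any one observation exactly.
\item \citet{Thompson2022} takes $k\leq h$ and works with a centered response and standardized predictors. Theorem \ref{the:breakdown} includes that setting but requires neither convention. It places no condition on $p$ or on the rank of $X$.
\item The case $h=n$ is best subset selection, whose objective value therefore has breakdown point $1/n$.
\end{itemize}

\section{Concluding remarks}
\label{sec:concluding}

The breakdown point of the robust subsets objective value follows from setting $\beta=0$ in one direction and $x_i=0$ in the other. Sparsity enters only through the feasibility of $\beta=0$. Proposition \ref{prop:general} confirms that the guarantee comes from trimming alone. For the same reason it does not by itself bound the fitted coefficients, for which we refer to \citet{Christidis2025}.

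\begin{appendices}

\section{Breakdown point}

\subsection{Proof of Theorem \ref{the:breakdown}}
\label{app:main}

If $m\leq n-h$ observations are replaced, take $\beta=0$ and let $I$ index the unreplaced ones. This pair is feasible, so $0\leq\Theta(\tilde{X},\tilde{Y})\leq\frac{1}{2}\|Y\|_2^2$.

If $m=n-h+1$, replace $m$ observations by $(x,y)=(0,t)$. Only $h-1$ others remain, so every feasible $I$ contains a replaced observation, whose residual is $t$ for every $\beta$. Hence $\Theta(\tilde{X},\tilde{Y})\geq\frac{1}{2}t^2$, which is unbounded in $t$.

Since $\Theta(X,Y)$ is finite, the supremum in Definition \ref{def:breakdown} is first infinite at $m=n-h+1$. \qed

\subsection{Proof of Proposition \ref{prop:response}}

Let $e_1,\ldots,e_n$ be the standard basis of $\mathbb{R}^n$ and let $a=\sqrt{n/2}$. Give $X$ one column $a(e_i-e_j)$ for each pair $i<j$. Each column has mean zero and mean square one. Suppose $\tilde{Y}$ agrees with $Y$ outside the entries $i<j$. Take $I=[n]\setminus\{j\}$, and let $\beta$ equal $\tilde{y}_i/a$ on the column $a(e_i-e_j)$ and zero elsewhere. This pair is feasible. The residual is zero at $i$ and is $y_l$ at every other $l\in I$, so $\Theta(X,\tilde{Y})\leq\frac{1}{2}\|Y\|_2^2$. \qed

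\subsection{Proof of Proposition \ref{prop:general}}

The proof spaces the outliers evenly, a standard way of making a scale estimator explode \citep[see, e.g.,][]{Rousseeuw1993}.

Fix $f_0\in\mathcal{F}$ and let $C=\frac{1}{2}\sum_{i=1}^n(y_i-f_0(x_i))^2$. If $0\leq m\leq n-h$ observations are replaced, using $f_0$ on the unreplaced ones gives $0\leq\Theta_{\mathcal{F}}(\tilde{X},\tilde{Y})\leq C$.

Now let $m=n-h+1$, so that $m\leq n-1$, and let $t>0$. For each $i\in[m]$, replace observation $i$ by $(x_n,y_n+it)$. The $m+1$ observations $1,\ldots,m,n$ then share a predictor vector, and their responses differ pairwise by at least $t$. A feasible $I$ omits at most $m-1$ observations, so it contains two of these. For every $f\in\mathcal{F}$, their residuals $r$ and $s$ satisfy
\begin{equation*}
\frac{1}{2}(r^2+s^2)\geq\frac{1}{4}(r-s)^2\geq\frac{1}{4}t^2.
\end{equation*}
Hence $\Theta_{\mathcal{F}}(\tilde{X},\tilde{Y})\geq\frac{1}{4}t^2$, which is unbounded in $t$. \qed

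\end{appendices}

\end{document}
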